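# The Cost of Two-Stage Abstractions for Linear Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov decision process (MDP) abstracting a high-dimensional system is often built in two stages: the order is reduced, and the reduced state space is gridded. We ask how many more states this takes than the best finite MDP of any kind. We consider stable linear systems with Gaussian noise, mean-square output error, and abstractions that receive the same input as the system. Two-stage abstractions use a linear reduced model and cells small enough to certify the rounding error. In the first part of the paper there is no control input. We show that if any MDP with $M\ge2$ states has error $\varepsilon$, then a two-stage abstraction of order $O(\log M)$ with $M^{O(\log M)}$ states has error at most $2\varepsilon$. The constants are absolute. The key step is the inequality $M\ge\prod_{r\ge0}\max\{1,e_r/\varepsilon\}$, where $e_r$ is the optimal $\mathcal H_2$ reduction error at order $r$. In the second part, two case studies give lower bounds. A delayed moving average shows that the exponent $\log M$ is necessary. A system with one binary control input shows that, under arbitrary policies, two-stage abstractions can need $\exp(M^{\Omega(1)})$ states.

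## 1. Introduction

Finite abstractions allow a continuous system to be verified and controlled with algorithms for finite MDPs. A grid grows exponentially with the dimension, so it is natural to pass first to a reduced-order model, also called an infinite abstraction, and to grid only that model.

Lavaei, Soudjani and Zamani [LSZ20] develop both stages for networks and join them by a transitivity property [LSZ20, Proposition 3.6]. Their first case study reduces 100 dimensions to 20 before gridding. Reduction and gridding are also treated together in [HSA17, vHH22]. These works bound the error of the MDP they construct, but do not compare its size with the smallest possible one. The states of an MDP need not be cells: they can be counters, samples, or input words as in [ZTA17]. A system might therefore have a small finite abstraction that no choice of reduced model and grid will reveal.

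Our contribution is to determine how large this loss can be. We work with stable linear systems, mean-square error and the identity interface. Two-stage abstractions are those of Definition 3.1, with a linear first stage and a certified cell size.

1. **Without control inputs, reduction loses almost nothing.** An arbitrary $M$-state abstraction with error $\varepsilon$ yields, for every $r$, a linear model of order at most $r$ with error at most $M^{1/(r+1)}\varepsilon$ (Theorem 4.1).
2. **Without control inputs, the worst-case cost of the whole scheme is $M^{\Theta(\log M)}$.** This many states suffice for error $2\varepsilon$ (Theorem 5.1). They are necessary even if the error may grow by any fixed factor (Theorem 6.1).
3. **With a control input, reduction itself can fail.** For every fixed accuracy, certain $n$-dimensional systems have abstractions of size polynomial in $n$ that are valid under all policies. Their two-stage abstractions of precision $1/10$ need order $\Omega(\sqrt n)$ and $\exp(\Omega(\sqrt n))$ states (Theorem 6.2).

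The upper bounds involve neither the dimension, nor the stability margin, nor a time horizon.

**Related literature.** Delimpaltadakis and Gleizer [DG25] bound the size of abstractions from below by rate-distortion theory. They treat autonomous deterministic systems, where the abstract state encodes an initial condition. Here it must be updated from a stream of noise, and our bound also produces a reduced model. Mullis and Roberts [MR76] optimize round-off noise among state-space realizations of a filter, whereas we compare with all finite-state machines.

The results closest in spirit to Theorem 4.1 come from streaming algorithms. Li, Nguyen and Woodruff [LNW14] convert turnstile algorithms into linear sketches, and Hosseini, Lovett and Yaroslavtsev [HLY19] do so for modular updates. Their targets do not depend on the order of the updates, and they extract no dynamical model. Andersson and Yehudayoff [AY25] show that continuous algorithms for online convolution need a number of real registers proportional to the degree of the transfer function. Our machines are discontinuous, randomized, and accurate only in mean square.

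Several ideas are borrowed. We use the Adamyan–Arov–Krein (AAK) theorem [AAK71, Glo84]. The information count in Lemma 8.4 adapts an idea of Braverman, Garg and Woodruff [BGW20] for the coin problem. The first case study uses block summaries, familiar from sliding-window algorithms [DGIM02]. The second uses reservoir sampling [Vit85], whose robustness to adaptive inputs was analyzed through martingales in [BY20]. The new step is to give functions of the abstract state a norm that measures only their nonlinear dependence on the noise. The transition operator is a contraction in this norm, which makes the AAK theorem applicable.

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

Logarithms are natural unless a base is shown. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. For an operator, $\|\cdot\|$ is the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. For a sequence $g=(g_j)_{j\ge1}$, we write $\|g\|_2^2=\sum_j|g_j|^2$ and $\|g\|_1=\sum_j|g_j|$. Its Hankel operator is $(g_{i+j-1})_{i,j\ge1}$, acting on $\ell^2$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. *Stable* means that the spectral radius is less than one.

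### 2.2. Preliminaries

We use three published results.

**(F1)** [AAK71, Glo84] Let $\Gamma$ be the Hankel operator of the impulse response of a real, stable, finite-dimensional multivariable system. For each $r\ge0$, there is such a system of order at most $r$ whose Hankel operator $\Gamma'$ satisfies $\|\Gamma-\Gamma'\|\le\sigma_{r+1}(\Gamma)$.

**(F2)** [CT06, Chapter 10] Let $Z=(Z_1,\dots,Z_j)$ be standard normal, and let $\hat Z_1,\dots,\hat Z_j$ be functions of a random variable $Y$. Then
$$\mathsf I(Z;Y)\ge-\tfrac12\sum_i\log\mathbb E(Z_i-\hat Z_i)^2 .$$

**(F3)** [RV13, Corollary 2.4] There is an absolute constant $c_0>0$ such that, for $Z$ uniform on $\{-1,1\}^n$, every matrix $H\ne0$ and every vector $v$,
$$\mathbb P\{|HZ-v|<\tfrac12|H|\}\le2\exp(-c_0|H|^2/\|H\|^2).$$

### 2.3. Linear Systems and Finite MDPs

A *linear system* $\Sigma=(A,B,C,R)$ is given by
$$x(k+1)=Ax(k)+B\nu(k)+R\varsigma(k),\qquad y(k)=Cx(k),\qquad x(0)=0.$$
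The matrix $A$ is stable, the $\varsigma(k)\in\mathbb R^m$ are independent standard normal vectors, and $\nu(k)$ belongs to a finite set $U$. We call $\Sigma$ *noise-driven* if $U=\{0\}$. This covers, for instance, a linear network closed by a stabilizing linear feedback.

A *finite MDP* $\widehat\Sigma$ has a finite state set $\hat X$, a fixed initial state, and dynamics
$$\hat x(k+1)=\hat f(\hat x(k),\nu(k),\varsigma(k),\xi(k)),\qquad \hat y(k)=\hat h(\hat x(k)).$$
Here $\hat f$ and $\hat h$ are arbitrary measurable maps. The sequence $\xi$ is i.i.d. and independent of $\varsigma$. It can be viewed as a noise component that does not enter $\Sigma$.

A *policy* chooses $\nu(k)$ as a function of $(\varsigma(j),\xi(j))_{j<k}$, so it may observe all states. For two models with outputs $y$ and $y'$, driven by the same input and noise, the *error* is
$$d(\Sigma,\Sigma')=\sup_{\text{policies}}\ \sup_{k\ge0}\ \big(\mathbb E|y(k)-y'(k)|^2\big)^{1/2}.$$
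Giving both models the same input is the interface used in [LSZ20, Theorem 6.6].

**Remark 2.1.** Stochastic simulation functions with this interface bound $d$. Suppose that $V\ge\alpha|y-\hat y|^2$, and that the conditional mean of $V$ after one step is at most $\max\{\kappa V,\psi\}$, for constants $\alpha>0$, $0\le\kappa<1$ and $\psi\ge0$. Induction gives $d(\Sigma,\widehat\Sigma)^2\le\alpha^{-1}\max\{V_0,\psi/(1-\kappa)\}$, where $V_0$ is the initial value.

## 3. Two-Stage Abstractions

Let $\bar\Sigma=(\bar A,\bar B,\bar C,\bar R)$ be a linear system of any order $r$, and let $\Pi:\mathbb R^r\to\hat X\subset\mathbb R^r$ be a measurable map with finite range. As in [LSZ20, Section 6.1], they define the finite MDP
$$\hat x(k+1)=\Pi\big(\bar A\hat x(k)+\bar B\nu(k)+\bar R\varsigma(k)\big),\qquad \hat y=\bar C\hat x,\qquad\hat x(0)=\Pi(0).\tag{3.1}$$

**Definition 3.1.** The MDP $\widehat\Sigma$ in (3.1) is a *two-stage abstraction of $\Sigma$ with precision $\varepsilon$* if the following hold.

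(a) The two errors satisfy $d(\Sigma,\bar\Sigma)+d(\bar\Sigma,\widehat\Sigma)\le\varepsilon$.

(b) Under the stationary law of $\bar\Sigma$ with i.i.d. uniform inputs from $U$, the set
$$X_\varepsilon=\Big\{x:\ \sum_{k\ge0}|\bar C\bar A^k(\Pi(x)-x)|^2\le\varepsilon^2\Big\}$$
has probability at least $1/2$.

**Remark 3.2.** Condition (b) says that a single typical rounding error disturbs the output with energy at most $\varepsilon^2$. Some condition of this kind is needed for $\Pi$ to be a rounding map and not an arbitrary program.

The condition is a weak one. The certificates in [LSZ20, Section 6] use only a bound on $\|\Pi(x)-x\|_\infty$ over the gridded region, so they cover every sequence of rounding errors of that size. With a scalar output and the identity interface, the errors $\pm(\Pi(x)-x)$ with suitable signs produce deviations approaching $\sum_k|\bar C\bar A^k(\Pi(x)-x)|$. Any such certificate of error $\varepsilon$ therefore implies (b), provided the gridded region carries half of the stationary mass. Both of our lower bounds have scalar outputs. They allow arbitrary coordinates and cell shapes.

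## 4. Infinite Abstractions from Finite Ones

In this section and the next, $\Sigma$ is noise-driven, with impulse response $g_j=CA^{j-1}R$. If the linear system $\bar\Sigma$ has impulse response $\bar g$, then $d(\Sigma,\bar\Sigma)=\|g-\bar g\|_2$ is the $\mathcal H_2$ distance. Let $e_r$ be its infimum over linear systems of order at most $r$, so that $e_0=\|g\|_2$.

**Theorem 4.1.** *Let $\Sigma$ be a noise-driven linear system. If a finite MDP with $M$ states has error at most $\varepsilon>0$, then*
$$M\ \ge\ \prod_{r\ge0}\max\Big\{1,\frac{e_r}{\varepsilon}\Big\}.\tag{4.1}$$
*Moreover, for each $r\ge0$, some linear system of order at most $r$ has error at most $M^{1/(r+1)}\varepsilon$.*

The proof is given in the Appendix. In particular, order $\lfloor\log_2M\rfloor$ suffices for error $2\varepsilon$. By comparison, the linear model read off directly from the transition matrix has order $M$.

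**Remark 4.2.** The order $\log M$ cannot be improved. For fixed $\varepsilon$, the delay $y(k)=\varsigma(k-n)$ has an abstraction with $2^{O(n)}$ states, namely a register of quantized samples. Its leading $n\times n$ Hankel block is a permutation matrix, whose squared Frobenius distance from the matrices of rank $r\le n$ is $n-r$. Hence $e_r^2\ge1-r/n$; see also [FOB25].

**Remark 4.3.** An interconnection of local MDPs with $M_1,\dots,M_N$ states is a finite MDP. Every compositional abstraction of a noise-driven linear network with error $\varepsilon$ thus satisfies $\sum_i\log M_i\ge\sum_r\max\{0,\log(e_r/\varepsilon)\}$.

## 5. Finite Abstractions from Infinite Ones

A model of low order may still need a very fine grid if its poles are close to the unit circle. We show that an $M$-state MDP cannot reproduce linear memory much longer than a power of $M$. The reduced model can then be damped before it is gridded.

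**Theorem 5.1.** *There is an absolute constant $c_1$ with the following property. Let $\Sigma$ be a noise-driven linear system, and suppose that some finite MDP with $M\ge2$ states has error at most $\varepsilon>0$. For every $\theta\in(0,1]$, there is a two-stage abstraction of $\Sigma$ with precision $(1+\theta)\varepsilon$ such that*
$$r\le c_1\theta^{-1}\log M,\qquad |\hat X|\le\exp\big(c_1\theta^{-2}\log^2M\big).$$
*Its state set is a uniform grid in a cube, and $\|\bar A\|<1$.*

The proof is given in the Appendix.

**Remark 5.2.** Since $\|\bar A\|<1$, the reduced model satisfies the linear case of the matrix inequality in [LSZ20, Section 6.3], with identity weight and zero feedback gain. The theorem compares sizes and is not an algorithm, because its proof starts from the given MDP.

## 6. Case Studies

The first case study shows that the exponent in Theorem 5.1 has the right order in $M$. The second shows that the results of Sections 4 and 5 do not extend to control inputs. Both systems are shift registers, and all signals are zero at negative times.

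### 6.1. A Delayed Moving Average

For an integer $q\ge1$, put $\tau=4^q$. Consider scalar noise and the output
$$y(k)=\frac1{\sqrt\tau}\sum_{j=(4q-2)\tau+1}^{(4q-1)\tau}\varsigma(k-j).\tag{6.1}$$
A grid has to resolve about $q$ slow coordinates, each at the scale $\tau^{-1/2}$ of a single noise sample. The following MDP keeps only one register at that resolution.

Fix a power of two $J$ with $4\le J\le\tau$, and divide time into blocks of length $L=\tau/J$. The state consists of a clock modulo $L$, an accumulator, and a queue of $4qJ$ numbers, all initially zero.

- At each step, round $\varsigma(k)/\sqrt L$ to the nearest multiple of $1/\tau$ and add it to the accumulator modulo $2J$.
- At the end of a block, take the accumulator's representative in $[-J,J)$ and round it to the nearest multiple of $1/J$. Push the result into the queue, drop the oldest entry, and clear the accumulator.
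- Output $J^{-1/2}$ times the sum of the entries whose blocks lie entirely in the window of (6.1).

**Theorem 6.1.** *This MDP has error at most $8/\sqrt J$ and at most $K_J^{\,q}$ states, where $K_J=32(2J^2+1)^{4J}$. Every two-stage abstraction of (6.1) with precision $1/10$ has at least $2^{q^2-1}$ states.*

The proof is given in the Appendix. Fix $J$ as large as desired, put $M=K_J^{\,q}$, and let $q\to\infty$. Two-stage abstractions then need $M^{\Omega(\log M)}$ states, with a constant depending only on $J$.

### 6.2. A Correlator with a Binary Input

Let $n$ be a power of two. The Rudin–Shapiro signs $\chi_1,\dots,\chi_n\in\{-1,1\}$ satisfy $|\sum_j\chi_jz^j|\le\sqrt{2n}$ for $|z|=1$ [Rud59]. Set $\chi_j=0$ for $j>n$. Take $U=\{-1,1\}$, $R=0$, and
$$y(k)=\sum_{j\ge1}g_j\nu(k-j),\qquad g_j=\chi_j/n.\tag{6.2}$$
Suitable inputs drive this output to $1$ or $-1$.

Fix a power of two $J$ with $4\le J\le n$, and use blocks of length $L=n/J$. The MDP stores a clock modulo $L$, one record for the current block, and one record for each of the last $J$ completed blocks. A record is either empty or holds a position in its block and the input applied there.

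The $i$th input of a block overwrites that block's record with probability $1/i$, using $\xi$. At time $k$, a block that has received $i$ inputs and whose record refers to time $t$ contributes $i\,g_{k-t}\nu(t)$ to $\hat y(k)$. The lag $k-t$ is determined by the state.

**Theorem 6.2.** *This MDP has at most $n^{J+2}$ states and error at most $\sqrt{8/J}$. Under every policy, for every horizon $T_d$ and every $\lambda>0$,*
$$\mathbb P\Big\{\max_{0\le k\le T_d}|y(k)-\hat y(k)|\ge\lambda\Big\}\le2T_d\,e^{-J\lambda^2/16}.\tag{6.3}$$
*Every linear system within error $1/10$ of (6.2) has order at least $\sqrt n/4$. Every two-stage abstraction with precision $1/10$ has at least $\frac14e^{c_0\sqrt n/20}$ states.*

The proof is given in the Appendix. For fixed $J$ and $M=n^{J+2}$, the last bound is $\exp(M^{\Omega(1)})$. Inequality (6.3) is a trajectory guarantee of the kind used in [LSZ20]. A controller realizes it by simulating the MDP alongside the plant.

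## 7. Discussion

We compared two-stage abstractions with arbitrary finite MDPs. For noise-driven linear systems, every small MDP yields a reduced model of logarithmic order. The worst-case cost of the scheme is quasi-polynomial, and it is incurred by the grid. With a control input, a randomized MDP of polynomial size can exist even though every accurate linear model has large order.

The lower bounds concern linear reduced models and cells satisfying Definition 3.1(b). All results use the identity interface, so the feedback interfaces of [LSZ20, Sections 5.1 and 6.3] are not covered. We leave open whether Theorem 4.1 has an analogue for them. We also prove no upper bound matching Theorem 6.2.

## 8. Appendix

Through the proof of Theorem 5.1, we fix a noise-driven system and an $M$-state MDP with error at most $\varepsilon$.

**Passage to a stationary chain.** The process $\hat x$ is a finite homogeneous Markov chain. The Cesàro averages of its laws therefore converge to a stationary law $\pi$. Let $(S_k,\varsigma(k),\xi(k))_{k\in\mathbb Z}$ be the corresponding stationary process. Thus $S_k$ has law $\pi$ and follows the dynamics $\hat f$, and the noises from time $k$ onward are independent of
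$$\mathcal F_k=\sigma\big(S_j,\ j\le k;\ \ \varsigma(j),\xi(j),\ j<k\big).$$

Put $u_j(s)=\mathbb E[\hat h(\hat x(j))^Tg_j\varsigma(0)\mid\hat x(0)=s]$. Then
$$\mathbb E|y(k)-\hat y(k)|^2=\sum_{j\le k}|g_j|^2-2\sum_{j\le k}\mathbb E\,u_j(\hat x(k-j))+\mathbb E|\hat h(\hat x(k))|^2 .$$
The bound $|u_j|\le|g_j|\max|\hat h|$ is summable in $j$. Averaging over $k$ and using dominated convergence gives
$$\mathbb E\Big|\hat h(S_0)-\sum_{j\ge1}g_j\varsigma(-j)\Big|^2\le\varepsilon^2.\tag{8.1}$$

**The residual norm.** On the finite-dimensional space $\mathcal H=L^2(\pi)$, define
$$(T\varphi)(s)=\mathbb E[\varphi(S_1)\mid S_0=s],\qquad(\mathcal O\varphi)_j=\mathbb E[\varphi(S_0)\varsigma(-j)],\quad j\ge1.$$
The sequence $\mathcal O\varphi\in\ell^2$ holds the coefficients of the orthogonal projection of $\varphi(S_0)$ onto the linear functions of the past noise. Let $[\varphi]$ be the size of the residual:
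$$[\varphi]^2=\mathbb E\Big(\varphi(S_0)-\sum_j(\mathcal O\varphi)_j^T\varsigma(-j)\Big)^2=\mathbb E\varphi(S_0)^2-\|\mathcal O\varphi\|_2^2.\tag{8.2}$$
Let $\hat h_l$ be the components of $\hat h$, and let $\hat g$ be the matrix sequence whose $l$th row is $\mathcal O\hat h_l$. Orthogonality and (8.1) give
$$a^2+b^2\le\varepsilon^2,\qquad\text{where}\quad a=\|g-\hat g\|_2,\quad b^2=\sum_l[\hat h_l]^2.\tag{8.3}$$

**Lemma 8.1.** *The function $[\cdot]$ is a Euclidean norm on $\mathcal H$. Moreover, $(\mathcal OT\varphi)_j=(\mathcal O\varphi)_{j+1}$ and $[T\varphi]\le[\varphi]$.*

*Proof.* By (8.2), $[\cdot]^2$ is a nonnegative quadratic form. If $[\varphi]=0$, then $\varphi(S_0)$ is a centered Gaussian variable with finitely many values, so $\varphi=0$.

Conditioning on $\mathcal F_{-1}$ gives
$$(\mathcal O\varphi)_{j+1}=\mathbb E[(T\varphi)(S_{-1})\varsigma(-j-1)]=(\mathcal OT\varphi)_j .$$
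The conditional mean of the residual in (8.2), given $\mathcal F_{-1}$, is therefore
$$(T\varphi)(S_{-1})-\sum_{j\ge1}(\mathcal OT\varphi)_j^T\varsigma(-1-j).$$
This is the residual of $T\varphi$ one step earlier. Conditional expectation contracts $L^2$, so $[T\varphi]\le[\varphi]$. ∎

From now on, $\mathcal H$ carries the norm $[\cdot]$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathcal O:\mathcal H\to\ell^2$.

**Lemma 8.2.** *We have $\prod_i(1+s_i^2)\le M^2$. In particular, $\|\hat g\|_2\le Mb$.*

*Proof.* For the nonzero $s_i$, choose $\varphi_i$ with $[\varphi_i]=1$ and $\mathcal O\varphi_i=s_iv_i$, where the $v_i$ are orthonormal. The variables $Z_i=\sum_j(v_i)_j^T\varsigma(-j)$ are independent and standard normal. Also,
$$\mathbb E[Z_i\varphi_i(S_0)]=s_i,\qquad\mathbb E\varphi_i(S_0)^2=1+s_i^2 .$$
Hence $\hat Z_i=s_i\varphi_i(S_0)/(1+s_i^2)$ satisfies $\mathbb E(Z_i-\hat Z_i)^2=(1+s_i^2)^{-1}$. By (F2),
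$$\log M\ge\mathsf I(Z;S_0)\ge\tfrac12\sum_i\log(1+s_i^2).$$
Finally, $\|\hat g\|_2\le s_1b\le Mb$. ∎

**Lemma 8.3.** *For each $r\ge0$, there is an impulse response $f_j=\bar CA_0^{j-1}\bar R$ of order at most $r$, with $A_0$ stable, such that*
$$\|\hat g-f\|_2\le s_{r+1}b,\qquad\|A_0\|\le1,\qquad\|\bar C\|\le Mb,\qquad\sum_{j\ge0}A_0^j\bar R\bar R^T(A_0^j)^T=I.$$

*Proof.* By Lemma 8.1, $T$ is a contraction, and $(\mathcal O\varphi)_j=\beta T^{j-1}\varphi$ with $\beta\varphi=(\mathcal O\varphi)_1$.

An eigenvector of a contraction for an eigenvalue of modulus one is also an eigenvector of its adjoint. Thus $\mathcal H$ is an orthogonal sum of invariant subspaces $\mathcal H_u\oplus\mathcal H_s$, with $T$ orthogonal on $\mathcal H_u$ and stable on $\mathcal H_s$. For $\varphi\in\mathcal H_u$, a subsequence of $T^k\varphi$ converges to $\varphi$, while the shifts $\mathcal OT^k\varphi$ tend to zero. So $\mathcal O$ vanishes on $\mathcal H_u$, and we may restrict all operators to $\mathcal H_s$.

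Set $D=(I-TT^*)^{1/2}$, and define $\mathcal Cw=\sum_{j\ge1}T^{j-1}Dw_j$ for $w\in\ell^2(\mathcal H_s)$. Telescoping gives $\mathcal C\mathcal C^*=I$. The operator $\Gamma=\mathcal O\mathcal C$ is the Hankel operator of the stable impulse response $\beta T^{j-1}D$. Its singular values are the $s_i$, because $\Gamma\Gamma^*=\mathcal O\mathcal O^*$.

Take $\Gamma'$ from (F1), and let $\mathcal K$ be its range. This space has dimension at most $r$. It is invariant under the left shift, because $\Gamma'$ is a Hankel operator. Since $\mathcal O\varphi=\Gamma\mathcal C^*\varphi$ and $\mathcal C^*$ is an isometry,
$$\operatorname{dist}(\mathcal O\varphi,\mathcal K)\le s_{r+1}[\varphi].$$
By orthogonal projection onto $\mathcal H_s$, this holds for all $\varphi\in\mathcal H$. Project each row of $\hat g$ onto $\mathcal K$ to obtain $f$. Then $\|\hat g-f\|_2\le s_{r+1}b$ and $\|f\|_2\le Mb$.

Choose an orthonormal basis of $\mathcal K$, and let the rows of $V_j$ be the $j$th entries of the basis sequences. Then $\sum_jV_jV_j^T=I$. Shift invariance gives a matrix $A_0$ with $V_{j+1}=A_0V_j$ for all $j$. It follows that
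$$A_0^k(A_0^k)^T=\sum_{j>k}V_jV_j^T,$$
so $A_0$ is a stable contraction. Set $\bar R=V_1$ and write $f_j=\bar CV_j$. Then $\|\bar C\|\le|\bar C|=\|f\|_2\le Mb$. ∎

**Proof of Theorem 4.1.** Lemma 8.3, the Cauchy–Schwarz inequality and (8.3) give a model of order at most $r$ with
$$e_r\le\|g-f\|_2\le a+s_{r+1}b\le\varepsilon\sqrt{1+s_{r+1}^2}.$$
Hence $\max\{1,e_r/\varepsilon\}\le(1+s_{r+1}^2)^{1/2}$. Multiplying over $r$ and applying Lemma 8.2 proves (4.1). The same lemma gives $(1+s_{r+1}^2)^{r+1}\le M^2$, which proves the second assertion. ∎

**Lemma 8.4.** *Let $M\ge2$ and $0<\eta\le1$. There is an integer $\tau\ge1$ such that*
$$\sum_{j>\tau}|\hat g_j|^2\le\eta^2b^2,\qquad\log\tau=O(\eta^{-2}\log M),$$
*with an absolute implied constant.*

*Proof.* For $k\ge1$, let $\iota_k=\mathsf I(S_k;\varsigma(0)\mid S_0)$. By the Markov property and stationarity,
$$\mathsf H(S_k\mid S_0,\varsigma(0))\ge\mathsf H(S_k\mid S_0,\varsigma(0),S_1)=\mathsf H(S_{k-1}\mid S_0).$$
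Therefore $\iota_k\le\mathsf H(S_k\mid S_0)-\mathsf H(S_{k-1}\mid S_0)$, and telescoping gives
$$\sum_{k\ge1}\iota_k\le\log M.\tag{8.4}$$

Fix $\varphi\in\mathcal H$ and put $\Delta=\varphi(S_k)-(T^k\varphi)(S_0)$. Since $S_0$ and $\varsigma(0)$ are independent, we have $\mathbb E[\Delta\varsigma(0)]=(\mathcal O\varphi)_k$ and $\iota_k=\mathsf I(\varsigma(0);(S_0,S_k))$. If $(\mathcal O\varphi)_k\ne0$, let $Z$ be the component of $\varsigma(0)$ in that direction. The best multiple of $\Delta$ estimates $Z$ with mean-square error $1-|(\mathcal O\varphi)_k|^2/\mathbb E\Delta^2$. By (F2) and $-\log(1-t)\ge t$,
$$|(\mathcal O\varphi)_k|^2\le2\iota_k\,\mathbb E\Delta^2=2\iota_k\big(\mathbb E_\pi\varphi^2-\mathbb E_\pi(T^k\varphi)^2\big).\tag{8.5}$$
This inequality is trivial when $(\mathcal O\varphi)_k=0$.

Define the nonincreasing sequences
$$G(t)=\sum_{j>t}|\hat g_j|^2,\qquad E(t)=\sum_l\mathbb E_\pi(T^t\hat h_l)^2 .$$
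Lemma 8.1 and (8.2) give $E(t)\le G(t)+b^2$. Apply (8.5) to $\varphi=T^i\hat h_l$, and sum over $l$ and $i\ge t$:
$$G(t+k-1)\le2\iota_k\sum_{i\ge t}\big(E(i)-E(i+k)\big)\le2k\,\iota_k\,(G(t)+b^2).$$

Let $p=\lceil2/\eta^2\rceil+1$ and $L=M^{2p}$. For $k\le L$, the left side is at least $G(t+L)$. Divide by $k$ and sum over $k\le L$. Since $\sum_{k\le L}1/k\ge2p\log M$, (8.4) gives
$$G(t+L)\le\frac{G(t)+b^2}{p}.$$
Iterating from $G(0)\le M^2b^2$ yields $G(iL)\le p^{-i}M^2b^2+b^2/(p-1)$. Take $i=\lceil\log_2(2M^2/\eta^2)\rceil$ and $\tau=iL$. ∎

**Proof of Theorem 5.1.** Put $\eta=\sqrt{\theta/8}$.

*First stage.* Apply Lemma 8.3 with order bound $\lceil2\log M/\log(1+\eta^2)\rceil=O(\theta^{-1}\log M)$. By Lemma 8.2, the resulting $f$ satisfies $\|\hat g-f\|_2\le\eta b$. Let $r$ be its actual order. Take $\tau$ from Lemma 8.4, and set
$$\rho=1-\frac{\eta}{\tau M},\qquad\bar A=\rho A_0 .$$
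Write $f^\rho_j=\rho^{j-1}f_j$, and define $\hat g^\rho$ likewise. The system $\bar\Sigma=(\bar A,0,\bar C,\bar R)$ has impulse response $f^\rho$. Splitting at lag $\tau$ gives
$$\|\hat g-\hat g^\rho\|_2\le\tau(1-\rho)Mb+\eta b=2\eta b .$$
Consequently,
$$d(\Sigma,\bar\Sigma)\le\|g-\hat g\|_2+\|\hat g-\hat g^\rho\|_2+\|\hat g^\rho-f^\rho\|_2\le a+3\eta b.\tag{8.6}$$

*Second stage.* If $r=0$, one state suffices. Otherwise, let
$$\Lambda=\Big\lceil\frac{M\sqrt r}{\eta(1-\rho)}\Big\rceil,\qquad Q=[-\Lambda,\Lambda]^r .$$
Let $\Pi$ project onto $Q$ and then round to a nearest point of $\Lambda^{-1}\mathbb Z^r$. Projection onto $Q$ is nonexpansive, so the state $\bar x$ of $\bar\Sigma$ and the state $\hat x$ of (3.1) satisfy
$$|\bar x(k+1)-\hat x(k+1)|\le\operatorname{dist}(\bar x(k+1),Q)+\rho\,|\bar x(k)-\hat x(k)|+\frac{\sqrt r}{2\Lambda}.$$
By Lemma 8.3, each coordinate of $\bar x(k)$ is centered Gaussian with variance at most one. Since $\max\{|t|-\Lambda,0\}\le t^2/(4\Lambda)$, the distance term has $L^2$ norm at most $\sqrt r/(2\Lambda)$. Minkowski's inequality now gives
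$$d(\bar\Sigma,\widehat\Sigma)\le\frac{Mb\sqrt r}{\Lambda(1-\rho)}\le\eta b .$$
Adding (8.6), the two errors total at most $a+4\eta b\le\varepsilon\sqrt{1+16\eta^2}\le(1+\theta)\varepsilon$. This is condition (a).

For $x\in Q$, we have
$$\sum_k|\bar C\bar A^k(\Pi(x)-x)|\le\frac{Mb\sqrt r}{2\Lambda(1-\rho)}\le\varepsilon.$$
By Chebyshev's inequality, $Q$ has stationary probability at least $1-r/\Lambda^2\ge3/4$. This gives condition (b).

Finally, the grid has $(2\Lambda^2+1)^r$ points, and $\log\Lambda=O(\theta^{-1}\log M)$. ∎

Both lower bounds use the following consequence of condition (b).

**Lemma 8.5.** *Consider a two-stage abstraction with precision $\varepsilon$ and $M'$ states. Write $\bar{\mathcal O}x=(\bar C\bar A^{i-1}x)_{i\ge1}$. Suppose that the stationary state of $\bar\Sigma$ is $z=FZ+z'$, where $F$ is a matrix and $Z,z'$ are independent. Let $P:\ell^2\to\mathbb R^p$ have norm at most one, and put $H=P\bar{\mathcal O}F$. Then*
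$$M'\cdot\sup_v\mathbb P\{|HZ-v|\le\varepsilon\}\ge\tfrac12 .$$

*Proof.* If $z\in X_\varepsilon$, then $|HZ-P\bar{\mathcal O}(\hat x-z')|\le\varepsilon$ for $\hat x=\Pi(z)$. Take a union bound over $\hat x\in\hat X$ and condition on $z'$. ∎

**Proof of Theorem 6.1.** *The MDP.* The clock has $L$ values, the accumulator has $2J\tau$, and each queue entry has $2J^2+1$. The total is $2\tau^2(2J^2+1)^{4qJ}\le K_J^{\,q}$.

Let $W$ be the sum of $\varsigma(k)/\sqrt L$ over a block of nonnegative times, so that $W$ is standard normal. Let $\hat W$ be its queue entry. If $|W|\le J-1$, then the rounded sum lies in $[-J,J)$ and $|W-\hat W|\le1/J$. Otherwise, $|W-\hat W|\le|W|+J\le3|W|$. Using $\mathbb EW^4=3$ and $J\ge4$, we obtain
$$\mathbb E(W-\hat W)^2\le\frac1{J^2}+\frac{27}{(J-1)^2}\le\frac{49}{J^2}.$$
Blocks of negative times are represented exactly.

The window consists of at most $J$ whole blocks and at most $L$ other samples. The whole blocks contribute an $L^2$ error of at most $J^{-1/2}\cdot J\cdot7/J=7/\sqrt J$. The other samples contribute at most $1/\sqrt J$.

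*The lower bound.* Let $\varepsilon=1/10$. Let $f$ be the impulse response of the reduced model, so that $\|g-f\|_2\le\varepsilon$. For $1\le i\le2q$, let $w_i\in\ell^2$ be $\tau^{-1/2}$ times the indicator of
$$\{2(i-1)\tau+1,\dots,(2i-1)\tau\}.$$
These vectors are orthonormal, and $g=w_{2q}$. For a sequence $u$ with Hankel operator $\Gamma_u$, let $H_u=(w_i^T\Gamma_uw_j)_{i,j\le2q}$.

The $(i,j)$ entry involves only the lags $2(i+j-2)\tau+\{1,\dots,2\tau-1\}$. Thus $H_g$ vanishes off the antidiagonal $i+j=2q+1$, where its entries equal $(\tau+1)/(2\sqrt\tau)$. All its singular values are at least $\sqrt\tau/2$.

Each column of $\Gamma_{g-f}$ has norm at most $\varepsilon$. Hence $\|\Gamma_{g-f}w_j\|_2\le\varepsilon\sqrt\tau$ and $|H_{g-f}|^2\le2q\tau\varepsilon^2$. Weyl's inequality gives
$$\sigma_q(H_f)\ge\sigma_{2q}(H_g)-\sigma_{q+1}(H_{g-f})\ge\frac{\sqrt\tau}2-\varepsilon\sqrt{2\tau}\ge\frac{\sqrt\tau}3 .$$

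Set $Z_j=\sum_t(w_j)_t\varsigma(-t)$. The vector $Z$ is standard normal and independent of the part of the past noise orthogonal to the $w_j$. Lemma 8.5 applies with $Pu=(w_i^Tu)_i$ and $H=H_f$. Projecting onto the first $q$ left singular vectors and bounding the Gaussian density gives, for every $v$,
$$\mathbb P\{|H_fZ-v|\le\varepsilon\}\le\prod_{i\le q}\frac{2\varepsilon}{\sqrt{2\pi}\,\sigma_i(H_f)}\le\tau^{-q/2}=2^{-q^2}.$$
Therefore $M'\ge2^{q^2-1}$. ∎

**Proof of Theorem 6.2.** *The MDP.* There are at most $L(2L+1)^{J+1}\le n^{J+2}$ states. Fix a policy and an output time $k$. Consider a block, and let $t_1<t_2<\cdots$ be its times before $k$. Let $t_i^*$ be the recorded time after $i$ inputs, and put
$$D_0=0,\qquad D_i=i\,g_{k-t_i^*}\nu(t_i^*)-\sum_{j\le i}g_{k-t_j}\nu(t_j).$$
Condition on the history before the coin $\xi(t_i)$ is drawn. This history determines $\nu(t_i)$. The first term of $D_i$ then has conditional mean
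$$g_{k-t_i}\nu(t_i)+(i-1)\,g_{k-t_{i-1}^*}\nu(t_{i-1}^*),$$
where the second summand is absent for $i=1$. So $(D_i)$ is a martingale. Its last value has mean zero given the history before the block, and its absolute value is at most $2L/n=2/J$.

The stored blocks cover all times with $g_{k-t}\ne0$. Thus $\hat y(k)-y(k)$ is a sum of at most $J+1$ martingale differences, each bounded by $2/J$. Its second moment is at most $4(J+1)/J^2\le8/J$. Azuma's inequality and a union bound over $1\le k\le T_d$ give (6.3).

*The lower bounds.* Let $\bar\Sigma$ have order $r$ and error at most $\varepsilon=1/10$. Put $f_j=\bar C\bar A^{j-1}\bar B$. For a fixed $k$, choose deterministic inputs $\nu(k-j)$ with the signs of $g_j-f_j$. The mean output difference is then $\sum_{j\le k}|g_j-f_j|$. Hence $\|g-f\|_1\le1/10$.

Consider the $n\times n$ matrices $H=(f_{i+j-1})$ and $H_\chi=(\chi_{i+j-1})$. The norm of a Hankel matrix is at most the supremum of its symbol on the unit circle. Therefore $\|H\|\le\|f\|_1\le1.1$ and $\|H_\chi\|\le\sqrt{2n}$. Moreover,
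$$\operatorname{tr}(H_\chi^TH)=\sum_{j\le n}j\chi_jf_j\ge\frac{n+1}2-\frac n{10}\ge0.4\,n .$$
Duality between the operator and nuclear norms gives $\sum_i\sigma_i(H)\ge0.28\sqrt n$. It follows that
$$r\ge\operatorname{rank}H\ge\frac{0.28\sqrt n}{1.1}\ge\frac{\sqrt n}4 .$$

Let $j=\lfloor\sqrt n/20\rfloor$. Then $\sum_{i>j}\sigma_i(H)\ge0.22\sqrt n$, so $\sum_{i>j}\sigma_i(H)^2\ge0.22^2$ by the Cauchy–Schwarz inequality. Form $H'$ by lowering the first $j$ singular values of $H$ to $\sigma_{j+1}(H)$. Then $H'=KH$ for a contraction $K$, and
$$|H'|\ge0.22>2\varepsilon,\qquad\frac{|H'|^2}{\|H'\|^2}\ge j+1\ge\frac{\sqrt n}{20}.$$
Let $Z=(\nu(-1),\dots,\nu(-n))$ be uniform on $\{-1,1\}^n$. By (F3), for every $v$,
$$\mathbb P\{|HZ-v|\le\varepsilon\}\le\mathbb P\{|H'Z-Kv|<\tfrac12|H'|\}\le2e^{-c_0\sqrt n/20}.$$
Lemma 8.5, with $P$ the restriction to the first $n$ coordinates, gives $M'\ge\frac14e^{c_0\sqrt n/20}$. ∎
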